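# RECTANGULAR STRUCTURE AND THE GAP BETWEEN POINTWISE AND INTEGRATED RISK IN THE WHITE NOISE MODEL

Claude

*Autonomous unpublished manuscript*

For a convex translation invariant parameter space with a polynomial nonparametric rate at a point, the integrated and pointwise minimax risks have the same order if and only if the space has a rectangular structure carried by a generalized arithmetic progression of frequencies. A quantitative form of this result gives the optimal rates for all Hölder classes constrained by homogeneous constant coefficient linear differential equations with a nonzero real characteristic. These rates can be faster than the pointwise rates by a power of the logarithm.

*Key words and phrases.* Minimax risk, renormalization, additive energy, metric entropy, white noise model.

**1. Introduction.** Suppose that we observe

$$dX_t=f(t)\,dt+\sigma\,dW_t,\qquad t\in Q=[0,1]^d,\quad f\in\mathbf F. \tag{1}$$

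Write $R(\mathbf F,\sigma)$ for the minimax risk under integrated squared error on $Q$, and $R(\mathbf F,x,\sigma)$ for the minimax mean squared error in estimating $f(x)$. For convex $\mathbf F$ the second quantity is well understood. It is governed by a modulus of continuity [Ibragimov and Has'minskii (1984), Donoho and Liu (1991)], whose order can often be found by rescaling [Donoho and Low (1992)].

Low (1993) set out to carry this understanding over to the global problem. He noted that

$$R(\mathbf F,\sigma)\le R(\mathbf F,0,\sigma) \tag{2}$$

for translation invariant classes of periodic functions. He obtained lower bounds by renormalization when $\mathbf F$ contains a rectangle of disjointly supported bumps, and singled out that hypothesis as the most restrictive one. For Hölder classes the bounds match and give the rates of Stone (1982). Two questions remain. Is rectangular structure needed for the local problem to determine the global rate? And what is the global rate of a renormalizable class which lacks it?

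In this paper we answer both questions by improving (2). If $\mathbf F$ is convex and translation invariant, with pointwise risk $O(\sigma^{2r})$ for some $0<r<1$, then Theorem 1 shows that

$$R(\mathbf F,\sigma)\le C\left\{\frac{\sigma^{2r}}{(\log K)^{1-r}}+K\,S(\mathbf F,\sigma,K)\right\},\qquad 2\le K\le\sigma^{2r-2}. \tag{3}$$

Here $S$ is the largest minimax risk for estimating the Fourier coefficients on a set $A$ with $|A|\le K\sigma^{2r-2}$ and $|A+A|\le K|A|$. No smoothness scale, orthosymmetry or dilation invariance is assumed, and the power of the logarithm is best possible for every $r$. Theorem 2 deduces that the integrated risk has order $\sigma^{2r}$ exactly when $\mathbf F$ has a rectangular structure on a progression of bounded rank.

Theorems 3 and 4 give rates when this structure is absent. For example, the Lipschitz solutions of the wave equation in three space dimensions form a convex, translation invariant, exactly renormalizable class. Its pointwise risk and its linear minimax integrated risk have order $\sigma^{4/5}$. Its minimax integrated risk has order $\sigma^{4/5}(\log 1/\sigma)^{-3/5}$.

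The closest earlier structural result is that of Donoho, Liu and MacGibbon (1990). They showed that rectangular subproblems determine the risk up to a constant over orthosymmetric, convex and quadratically convex sets. Classes defined by uniform constraints generally lack orthosymmetry in the Fourier basis. Integrated risk can be expressed through local metric entropy [Le Cam (1973), Birgé (1983), Neykov (2023)], but this leaves the entropy to be found. Cai and Low (2005) connect the two losses in a different way, through shrinking neighborhoods. Volumes of sets of bounded trigonometric polynomials with a given spectrum are studied by Kashin and Temlyakov (2003). Doumèche (2026) shows that hyperbolic equations of order one or two lower the dimension in Sobolev rates by one. The exponent in Theorem 4 is therefore to be expected, and the point of that theorem is the logarithmic gap and the exact condition for it.

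Our main tool is Lemma 5, an entropy bound for bounded functions whose frequencies satisfy few additive relations. We determine orders of magnitude only, and make no claim about efficient computation.

**2. Invariance properties of F.** Put $e(t)=\exp(2\pi it)$ and let $\|\cdot\|$ be the norm of $L_2(Q)$. The spectrum of a function is the support of its Fourier transform. For $f$ of period one in each variable and $A\subset\mathbb Z^d$, $\Pi_Af$ retains the Fourier coefficients $\hat f(\nu)$ with $\nu\in A$. Let $H(B,\varepsilon)$ be the logarithm of the least number of sets of diameter at most $\varepsilon$ which cover $B$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $\sigma$. Rates refer to $\sigma\downarrow0$.

The *additive energy* of a finite set $A\subset\mathbb Z^d$ is

$$\mathcal E(A)=\#\{(\nu_1,\dots,\nu_4)\in A^4:\nu_1+\nu_2=\nu_3+\nu_4\}=\int_Q\Big|\sum_{\nu\in A}e(\nu\cdot x)\Big|^4dx .$$

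It satisfies $|A|^4/|A+A|\le\mathcal E(A)\le|A|^3$ and $\mathcal E(A\cup B)\le8\mathcal E(A)+8\mathcal E(B)$. A *progression* of rank $k$ and volume $L_1\cdots L_k$ is a set

$$\Gamma=\{\nu_0+l_1\nu_1+\dots+l_k\nu_k:\ l_i=0,\dots,L_i-1\}.$$

We use two theorems from Tao and Vu (2006, Chapters 2 and 5).

*Balog–Szemerédi–Gowers theorem.* There is an absolute constant $C_1$ such that, if $L\ge2$ and $\mathcal E(\Theta)\ge|\Theta|^3/L$, then some $A\subset\Theta$ has $|A|\ge L^{-C_1}|\Theta|$ and $|A+A|\le L^{C_1}|A|$.

*Freiman's theorem.* If $|A+A|\le K|A|$, then $A$ lies in a progression of rank at most $C(K)$ and volume at most $C(K)|A|$.

ASSUMPTION 1 (Pointwise rate). $\mathbf F$ is a convex, translation invariant set of continuous real functions of period one in each variable. For some $0<r<1$ and $M<\infty$,

$$R(\mathbf F,0,\sigma)\le M\sigma^{2r},\qquad0<\sigma\le1 .$$

We write $n=\sigma^{2r-2}$ for the effective number of parameters.

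ASSUMPTION 2 (Rectangular structure). There is a constant $C$ such that for all small $\sigma$ one can find:

(a) a progression $\Gamma$ of rank at most $C$ and volume at most $Cn$;

(b) distinct members $e_1,\dots,e_p$ of the real orthonormal Fourier basis, with frequencies in $\Gamma$ and $p\ge n/C$;

(c) numbers $g_1,\dots,g_p$ and a set $\mathbf F_0\subset\mathbf F$ of diameter at most $C\sigma^r$, such that for every $\theta\in[-1,1]^p$ some $f\in\mathbf F_0$ has $\langle f,e_i\rangle=g_i+\theta_i\sigma/C$ for all $i$.

REMARK. A function with spectrum in $\Gamma$ has the form $e(\nu_0\cdot x)h(\nu_1\cdot x,\dots,\nu_k\cdot x)$, where $h$ is determined by its values on an $L_1\times\dots\times L_k$ grid. The cells of this grid replace the subintervals of Low (1993). The cube in (c) is an image of part of $\mathbf F$, whereas Low's is a subset of $\mathbf F$.

For $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let

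$$\Sigma(\beta)=\{f\in C^k(\mathbb R^d):|D^kf(x)-D^kf(y)|\le|x-y|^\alpha\}.$$

Fix $\eta$ such that $\hat\eta$ is smooth, real and even, equals one near the origin and vanishes off $[-1,1]^d$. With $\eta_T=T^d\eta(T\cdot)$, Taylor's formula gives

$$\|f-\eta_T*f\|_\infty\lesssim T^{-\beta},\qquad f\in\Sigma(\beta). \tag{4}$$

EXAMPLE 1. For symmetric $\Lambda\subset\mathbb Z^d$, let $\mathbf F(\Lambda,\beta)$ consist of the periodic members of $\Sigma(\beta)$ with spectrum in $\Lambda$. Put $\Lambda(T)=\Lambda\cap[-T,T]^d$ and suppose that $|\Lambda(T)|\asymp T^\delta$ for large $T$, where $\delta>0$. The kernel with coefficients $\hat\eta(\nu/T)1_\Lambda(\nu)$ has bias $O(T^{-\beta})$ and variance $O(\sigma^2T^\delta)$. Hence Assumption 1 holds with

$$r=\frac{2\beta}{2\beta+\delta}. \tag{5}$$

EXAMPLE 2. Let $P_1,\dots,P_l$ be homogeneous real polynomials and put

$$\mathbf F=\{f\in\Sigma(\beta):P_1(D)f=\dots=P_l(D)f=0\text{ on }\mathbb R^d\},$$

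the equations holding in the sense of distributions. These functions need not be periodic. The class is invariant under translations and under the renormalization $f\mapsto T^{-\beta}f(T\cdot)$. Unless the equations are trivial it contains no compactly supported bump. Its members have spectrum in the cone

$$V=\{\xi\in\mathbb R^d:P_1(\xi)=\dots=P_l(\xi)=0\}.$$

We assume that $\delta=\dim V\ge1$ and define $r$ by (5). Both examples are continued in Section 4.

**3. Upper and lower bounds.** Let $R_A(\mathbf F,\sigma)$ be the minimax risk under the loss $\|\Pi_A(\tilde f-f)\|^2$, where the estimator $\tilde f$ may use all the data. Put

$$\mathcal A_K=\{A\subset\mathbb Z^d:|A|\le Kn,\ |A+A|\le K|A|\},\qquad S(\mathbf F,\sigma,K)=\sup_{A\in\mathcal A_K}R_A(\mathbf F,\sigma).$$

Write $R_{\rm lin}(\mathbf F,\sigma)$ for the minimax integrated risk among affine estimators. Lemmas 1, 3 and 4 are standard and are recorded in the forms we need.

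*Lower bounds.*

LEMMA 1. *Let $\mathbf F$ be convex. If it contains $N\ge16$ functions with $\zeta\le\|f_i-f_j\|\le\rho$ for $i\ne j$, then*

$$R(\mathbf F,\sigma)\ge c\,\zeta^2\min(1,\sigma^2\rho^{-2}\log N).$$

*The same bound holds for $R_A(\mathbf F,\sigma)$ if also $\|\Pi_A(f_i-f_j)\|\ge\zeta$.*

PROOF. Shrink the functions toward $f_1$ by the factor $\lambda$, where $\lambda^2=\min(1,\sigma^2\log N/(2\rho^2))$. The Kullback–Leibler divergences are then at most $\frac14\log N$. By Fano's inequality every test has average error probability at least $1/2$, while the separation is at least $\lambda\zeta$. □

The last part of the next proof is the random sign argument of Salem and Zygmund (1954).

LEMMA 2. *Let $\mathbf F=\Sigma(\beta)\cap\mathcal V$, where $\mathcal V$ is a translation invariant linear space. Suppose that for all large $T$ there are $p\asymp T^\delta$ complex functions $v_i$ with $\operatorname{Re}v_i\in\mathcal V$, $|v_i|\le1=v_i(0)$ and spectrum in $[-CT,CT]^d$, such that:*

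(a) *$\|\sum\theta_i\operatorname{Re}v_i(\cdot-x)\|\asymp|\theta|$, uniformly for $\theta\in\mathbb R^p$ and $x\in Q$;*

(b) *for all $\theta\in\{-1,1\}^p$, the supremum of $|\sum\theta_iv_i|$ over $\mathbb R^d$ is attained to within one on a fixed set of at most $T^C$ points.*

*Then, with $r$ as in (5) and $x\in Q$,*

$$R(\mathbf F,x,\sigma)\gtrsim\sigma^{2r},\qquad R_{\rm lin}(\mathbf F,\sigma)\gtrsim\sigma^{2r},\qquad R(\mathbf F,\sigma)\gtrsim\sigma^{2r}(\log1/\sigma)^{r-1}.$$

PROOF. By Bernstein's inequality, a real combination of the $\operatorname{Re}v_i$ belongs to $\mathbf F$ if it is bounded by $cT^{-\beta}$.

First let $T^{2\beta+\delta}=\sigma^{-2}$. The function $cT^{-\beta}p^{-1}\sum\operatorname{Re}v_i(\cdot-x)$ has norm $O(\sigma)$ and takes the value $c\sigma^r$ at $x$. Testing it against zero gives the first bound.

The average risk of an affine estimator depends only on the mean and covariance of the prior. The uniform prior on the functions $\pm cT^{-\beta}\operatorname{Re}v_i$ shares these with a Gaussian prior which, by (a), has $p$ eigenvalues of order $\sigma^2$. The Bayes risk of that prior has order $p\sigma^2\asymp\sigma^{2r}$. This gives the second bound.

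Now let $T^{2\beta+\delta}\log T=\sigma^{-2}$. By (b) and Hoeffding's inequality, at least half of all sign vectors satisfy $\|\sum\theta_iv_i\|_\infty\le C\sqrt{p\log T}$. For these, $c\sigma\sum\theta_i\operatorname{Re}v_i\in\mathbf F$. A Hamming ball of radius $p/4$ contains at most $2^pe^{-p/8}$ vectors, so we can select $e^{cp}$ of them at mutual distance at least $p/4$. Lemma 1 gives $R(\mathbf F,\sigma)\gtrsim p\sigma^2$, which is the third bound. □

*Upper bounds.*

LEMMA 3 [Le Cam (1973), Birgé (1983)]. *Let $\mathbf F$ be convex. If $H(\{f\in\mathbf F:\|f-f_0\|\le2\rho\},\rho)\le h$ for every $f_0\in\mathbf F$, then $R(\mathbf F,\sigma)\lesssim\rho^2+\sigma^2(1+h)$.*

PROOF. By convexity the hypothesis persists when $\rho$ is increased, so assume that $\rho^2\ge C\sigma^2(1+h)$. Take a maximal subset of $\mathbf F$ with distances exceeding $\rho$. It has a point $f'$ within $\rho$ of the true $f$, and at most $e^{ih}$ points within $2^i\rho$ of $f$. A point at distance $s\ge2\rho$ from $f$ has likelihood at least that of $f'$ with probability at most $e^{-cs^2/\sigma^2}$. Summing over dyadic shells shows that the maximum likelihood estimator on this subset exists and has risk $O(\rho^2)$. □

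LEMMA 4. *Under Assumption 1 there is $C_0\ge1$ such that for each $0<s\le1$ some real periodic $\psi_s$ satisfies*

$$\|\psi_s\|^2\le C_0s^{2r-2},\qquad\|g-\psi_s*g\|_\infty\le C_0s^r\quad\text{for all }g\in\mathbf F-\mathbf F. \tag{6}$$

*In particular $R(\mathbf F,\sigma)\le R_{\rm lin}(\mathbf F,\sigma)\lesssim\sigma^{2r}$. The symmetric set $\Lambda_s=\{\nu:|\hat\psi_s(\nu)|\ge1/2\}$ satisfies*

$$|\Lambda_s|\le4C_0s^{2r-2},\qquad\|\Pi_{\Lambda_s^c}g\|\le2C_0s^r\quad\text{for all }g\in\mathbf F-\mathbf F. \tag{7}$$

PROOF. The two point bound shows that $\omega=\sup\{|g(0)|:g\in\mathbf F-\mathbf F,\ \|g\|\le s\}$ is $O(s^r)$. Let $\|\cdot\|_*$ be the gauge of the symmetric convex set $\mathbf F-\mathbf F$. On its linear span, $|g(0)|\le\omega\|g\|_*+\omega\|g\|/s$. By the Hahn–Banach theorem $g(0)$ is the sum of two linear functionals, each dominated by one of these terms. Write the second as $(\psi_s*g)(0)$. Translation invariance gives (6). The estimator $f_0+\psi_\sigma*(dX-f_0)$, with $f_0\in\mathbf F$ fixed, has the stated risk. Parseval's identity gives (7). □

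The next lemma shows that bounded functions with little additive structure have small entropy. The idea is that a certain nonlinear transform of such a function can be estimated from very noisy artificial data. The transform can therefore take only a few essentially different values, and yet it nearly determines the function.

Step 1 below is in the spirit of the dense model arguments described by Gowers (2010). Unbiased estimation by Hermite polynomials is classical; see Cai and Low (2011). Gradients with a range of small entropy are used for a different purpose by Chatterjee and Dembo (2016).

LEMMA 5. *Let $0<\kappa<1$, $N\ge1/\kappa$, $b\ge0$ and $0<\varepsilon<2$, with $\varepsilon^2\log(1/\kappa)\ge3000$. Let $\Theta\subset\mathbb Z^d$ be finite and symmetric with $\mathcal E(\Theta)\le\kappa N^3$. Let $m:\mathbb Z^d\to[0,1]$ be even with $\sum m(\nu)\le N$. Suppose that $B$ is a set of real periodic functions bounded by one, and that for all $u,u'\in B$, with $0/0=0$,*

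$$\|\Pi_{\Theta^c}(u-u')\|\le\kappa,\qquad\sum_\nu\frac{|\hat u(\nu)-\hat u'(\nu)|^2}{m(\nu)}\le b\varepsilon^2+\|u-u'\|^2. \tag{8}$$

*Then, with $C$ absolute,*

$$H(B,\varepsilon)\le C(1+b)N\kappa^{\varepsilon^2/704}. \tag{9}$$

PROOF. It suffices to treat the case in which $B$ has diameter at most $2\varepsilon$. Indeed the hypotheses persist for subsets and for larger $\varepsilon$. We can therefore apply that case successively at the scales $2^i\varepsilon,\dots,2\varepsilon,\varepsilon$, where $1\le2^i\varepsilon<2$, and the resulting bounds sum to at most twice the last. We may also increase $m$ so that $\sum m(\nu)=N$.

Put $q=\lceil40/\varepsilon^2\rceil$ and $\theta=\kappa^{1/8}$. Then

$$q\ge10,\qquad q\varepsilon^2\le44,\qquad\theta^{1/4}\le6^{-q}. \tag{10}$$

Let $\Phi(x)=\sum_{\nu\in\Theta}e(\nu\cdot x)$ and $k(x)=N^{-1}\sum m(\nu)e(\nu\cdot x)$. We have $|k|\le1$, $\int k^2\le1/N$ and $\int\Phi^4\le\kappa N^3$. Hölder's inequality gives

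$$\int|\Phi|k^2\le(\kappa N^3)^{1/4}N^{-3/4}=\theta^2,\qquad\int\Phi^2k^2\le(\kappa N^3)^{1/2}N^{-1/2}=\theta^4N. \tag{11}$$

The Fourier coefficients $a(\nu)=N^{-1}\sum_{\nu'\in\Theta}m(\nu-\nu')$ of $\Phi k$ lie in $[0,1]$. By (11) the symmetric set $\Delta=\{0\}\cup\{\nu:a(\nu)>\theta\}$ has at most $1+\theta^2N\le2\theta^2N$ elements.

*Step 1: weights.* For $u\in B$ put $p_u=(u+2)^{q-1}$ and $\varphi_u=(u+2)^q/q$. Then $1\le p_u\le3^{q-1}$ and $0\le\varphi_u\le3p_u/q$.

Let $G(y)=\max_{0\le s\le1}(sy-s^2/2)$, so that $G'(y)$ is $y$ truncated to $[0,1]$. Over real $v$ with spectrum in $\Delta$, minimize

$$J(v)=\int\big(p_uG(v)-v\big)+\frac\theta2\|v\|^2 .$$

The choice $s=1/p_u$ shows that $p_uG(v)-v\ge-1/2$. Since $J(0)=0$, the minimizer has $\|v\|\le\theta^{-1/2}$. It also satisfies $\Pi_\Delta(p_uG'(v)-1)=-\theta v$.

Replace $v$ by the nearest point $v'$ of a fixed net of mesh $3^{-q}\theta^{1/2}$ in the ball of radius $\theta^{-1/2}$, and put $w=G'(v')$. Then

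$$0\le w\le1,\qquad\|\Pi_\Delta(wp_u-1)\|\le2\theta^{1/2},\qquad\int wp_u\le3, \tag{12}$$

the last because $0\in\Delta$. The logarithm of the number of possible $w$ is at most $2\theta^2N\log(3^{q+1}/\theta)\le C\theta N$, which is within the bound (9). After partitioning $B$ we may thus assume that a single $w$ satisfies (12) for all $u\in B$.

*Step 2: estimation of a transform.* Define

$$\Psi(u)=\Pi_\Theta(w\varphi_u-u).$$

Choose $t$ so that $(6t)^q=\theta^{-1/4}$, and put $\tau=t/\sqrt q$. By (10), $t\ge1$. Let $Z$ be a centered stationary Gaussian field with covariance $k$, and suppose that $Y=u+\tau Z$ is observed. With $\mathrm{He}_j$ the monic Hermite polynomials, put

$$\tilde\Psi=\Pi_\Theta\Big(\frac{w\tau^q}{q}\mathrm{He}_q\Big(\frac{Y+2}\tau\Big)-Y\Big).$$

The identity $\mathrm{He}_q(y+z)=\sum_j\binom qjy^{q-j}\mathrm{He}_j(z)$ gives

$$\tilde\Psi-\Psi(u)=\tau\,\Pi_\Theta\big((wp_u-1)Z\big)+\frac1q\sum_{j=2}^q\binom qj\tau^j\,\Pi_\Theta\big(w(u+2)^{q-j}\mathrm{He}_j(Z)\big).$$

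For any bounded real $h$,

$$E\|\Pi_\Theta(h\,\mathrm{He}_j(Z))\|^2=j!\iint h(x)h(y)\Phi(x-y)k(x-y)^j\,dx\,dy .$$

For $j\ge2$ this is at most $j!\,\|h\|_\infty^2\theta^2$ by (11). For $j=1$ it equals $\sum a(\nu)|\hat h(\nu)|^2\le\|\Pi_\Delta h\|^2+\theta\|h\|^2$. When $h=wp_u-1$ this is at most $9^q\theta$ by (12). Since $\tau^j\sqrt{j!}\le t^j$ for $j\le q$,

$$\big(E\|\tilde\Psi-\Psi(u)\|^2\big)^{1/2}\le3^q\theta^{1/2}\sum_{j=1}^q\binom qjt^j\le(6t)^q\theta^{1/2}=\theta^{1/4}. \tag{13}$$

*Step 3: the transform takes few values.* By the Cameron–Martin formula, (8) and (10), the Kullback–Leibler divergence between the laws of $Y$ under any $u,u'\in B$ is at most

$$\frac{N(b+4)\varepsilon^2}{2\tau^2}\le\frac{22(b+4)N}{t^2}=792(b+4)N\kappa^{1/(16q)}\le792(b+4)N\kappa^{\varepsilon^2/704}. \tag{14}$$

Take a maximal family $u_1,\dots,u_L$ in $B$ whose images under $\Psi$ are more than $4\theta^{1/4}$ apart. By (13), selecting the image nearest to $\tilde\Psi$ identifies $u_i$ with probability at least $3/4$. Fano's inequality bounds $\frac34\log L$ by $\log2$ plus the right side of (14). As $N\kappa\ge1$, $\log L$ is within the bound (9). Partition $B$ into $L$ parts, on each of which $\Psi$ varies by at most $8\theta^{1/4}$.

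*Step 4: the transform determines the function.* Let $u,u'$ lie in the same part and put $z=w(\varphi_u-\varphi_{u'})-(u-u')$. Then $\|\Pi_\Theta z\|\le8\theta^{1/4}$ and $\|z\|\le3^q+2$. Moreover

$$\|u-u'\|^2=\langle w(\varphi_u-\varphi_{u'}),u-u'\rangle-\langle\Pi_\Theta z,u-u'\rangle-\langle z,\Pi_{\Theta^c}(u-u')\rangle .$$

By (12) the first term is at most $2\int w(\varphi_u+\varphi_{u'})\le36/q$. By (8) and (10) the other two contribute at most $16\theta^{1/4}+(3^q+2)\kappa\le4/q$. Hence $\|u-u'\|^2\le40/q\le\varepsilon^2$. □

We now use the kernels of Lemma 4 at successive noise levels to split an arbitrary class into bounded pieces.

LEMMA 6. *Under Assumption 1 there are $K_0$ and $C$, depending only on $M$ and $r$, such that for $K_0\le K\le n$,*

$$R(\mathbf F,\sigma)\le C\sigma^{2r}(\log K)^{r-1}+C\sigma^2K^{1/10}\sup H(\Pi_A\mathbf F_0,\sigma^rK^{-1/5}). \tag{15}$$

*The supremum is over $A\in\mathcal A_K$ and convex sets $\mathbf F_0\subset\mathbf F$ of diameter at most $4\sigma^r$.*

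PROOF. Denote the supremum by $H^*$. Put

$$\ell=\log K,\qquad\rho=\sigma^r\ell^{(r-1)/2},\qquad n_0=\rho^2/\sigma^2=n\ell^{r-1}\ge1.$$

Fix $f_0\in\mathbf F$ and let $\mathbf F_0=\{f\in\mathbf F:\|f-f_0\|\le2\rho\}$. By Lemma 3 it is enough to show that

$$H(\mathbf F_0,\rho)\le Cn_0+K^{1/10}H^*. \tag{16}$$

Define $\mu$ and $\lambda$ by $\mu^{4C_1+2}=K^{1/10}$ and $\lambda=\mu^{r/6}$. Since $\lambda$ is a fixed power of $K$, we can choose $K_0$ so that $\lambda/\ell$ exceeds any given constant.

*Step 1: removal of the structured frequencies.* Let $\Lambda^*$ be the set in (7) with $s=\sigma\lambda^{-3/r}$. Then $|\Lambda^*|\le\mu n$, and the part of any $g\in\mathbf F-\mathbf F$ off $\Lambda^*$ has norm at most $2C_0\sigma^r\lambda^{-3}$.

Start with $\Theta=\Lambda^*$. If $\mathcal E(\Theta)>n^3/\mu$, then $|\Theta|\ge n/\mu$ and $\mathcal E(\Theta)\ge|\Theta|^3/\mu^4$. The Balog–Szemerédi–Gowers theorem gives $A\subset\Theta$ with $A\in\mathcal A_K$ and $|A|\ge n\mu^{-4C_1-1}$. Remove $A\cup(-A)$ from $\Theta$ and repeat. After at most $K^{1/10}$ removals we reach a symmetric set with

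$$\mathcal E(\Theta)\le n^3/\mu\le n^3\lambda^{-6}. \tag{17}$$

Partition $\mathbf F_0$ into at most $\exp(K^{1/10}H^*)$ cells, on each of which $\Pi_Af$ varies by at most $\sigma^rK^{-1/5}$ for every removed $A$. Since $\|\Pi_{-A}g\|=\|\Pi_Ag\|$ for real $g$, any $f,f'$ in the same cell satisfy

$$\|\Pi_{\Theta^c}(f-f')\|^2\le2K^{-3/10}\sigma^{2r}+4C_0^2\sigma^{2r}\lambda^{-6}\lesssim\sigma^{2r}\lambda^{-6}. \tag{18}$$

It remains to show that $H(\mathbf F_1,\rho)\lesssim n_0$ for each cell $\mathbf F_1$.

*Step 2: decomposition into bounded pieces.* Put $s_j=2^{-j}\sigma\sqrt\ell$, which is at most one because $K\le n$. Let $\chi_0=\psi_{s_0}$ and $\chi_j=\psi_{s_j}-\psi_{s_{j-1}}$ for $j\ge1$, and put $B_j=\{\chi_j*(f-f_0):f\in\mathbf F_1\}$. By (6), $f-f_0=\sum_j\chi_j*(f-f_0)$ and

$$\|\chi_j\|^2\le N_j:=4C_0s_j^{2r-2},\qquad n/\ell\le N_j\lesssim4^jn_0 .$$

For $j\ge1$ the members of $B_j$ are bounded by $M_j:=3C_0s_j^r=3C_02^{-jr}\rho\sqrt\ell$.

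The numbers $\rho_j=(1-2^{-r/2})2^{-jr/2}\rho$ sum to $\rho$, so

$$H(\mathbf F_1,\rho)\le\sum_{j\ge0}H(B_j,\rho_j). \tag{19}$$

The set $B_j$ lies in an ellipsoid of Gaussian width at most $2\rho\|\chi_j\|$. Sudakov's inequality gives

$$H(B_j,\rho_j)\lesssim N_j\rho^2/\rho_j^2\lesssim8^jn_0 .$$

We use this for $j<j_0$, where $j_0\ge1$ is a constant to be chosen.

*Step 3: application of Lemma 5.* For $j\ge j_0$ put $\varepsilon_j=\rho_j/M_j\asymp2^{jr/2}\ell^{-1/2}$. If $\varepsilon_j\ge2$, then $H(B_j,\rho_j)=0$. Otherwise $2^{jr}\lesssim\ell$, and hence $M_j\gtrsim\sigma^r/\ell$. In this case we apply Lemma 5 to $B_j/M_j$ with

$$\varepsilon=\varepsilon_j,\quad\kappa=1/\lambda,\quad N=N_j,\quad m=\min(1,|\hat\chi_j|^2),\quad b=16\rho^2/\rho_j^2\lesssim2^j,$$

and with the frequency set $\Theta_j=\Theta\cup\{\nu:|\hat\chi_j(\nu)|>\lambda\}$.

We check the hypotheses. First, $N_j\ge K/\ell\ge\lambda$. At most $N_j\lambda^{-2}$ frequencies were added to $\Theta$, so (17) gives

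$$\mathcal E(\Theta_j)\le8(n^3+N_j^3)\lambda^{-6}\le N_j^3/\lambda .$$

Let $u,u'$ correspond to $f,f'\in\mathbf F_1$. By (18), $\|\Pi_{\Theta_j^c}(u-u')\|\le C\ell\lambda^{-2}\le1/\lambda$. Separating the frequencies with $|\hat\chi_j|\le1$ from the others bounds the sum in (8) by

$$\|f-f'\|^2/M_j^2+\|u-u'\|^2\le b\varepsilon_j^2+\|u-u'\|^2 .$$

Finally $\varepsilon_j^2\log\lambda\asymp2^{jr}$, which exceeds 3000 once $j_0$ is large.

Lemma 5 now gives $H(B_j,\rho_j)\lesssim8^jn_0\exp(-c2^{jr})$. The sum in (19) is therefore $O(n_0)$, and (16) follows. □

THEOREM 1. *Under Assumption 1, inequality (3) holds with $C$ depending only on $M$ and $r$.*

PROOF. If $K$ is bounded, or if $KS(\mathbf F,\sigma,K)\ge\sigma^{2r}$, the result follows from Lemma 4. So let $K$ be large and suppose that $R_A(\mathbf F,\sigma)\le\sigma^{2r}/K$ for all $A\in\mathcal A_K$.

Take $A$ and $\mathbf F_0$ as in (15) and put $\zeta=\sigma^rK^{-1/5}/2$. If $\Pi_A\mathbf F_0$ contains $N\ge16$ points which are $\zeta$-separated, Lemma 1 gives

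$$\min\big(1,(\log N)/(16n)\big)\le CK^{-3/5}<1 .$$

Hence $H(\Pi_A\mathbf F_0,2\zeta)\lesssim1+nK^{-3/5}\lesssim nK^{-3/5}$. The last term of (15) is then $O(\sigma^{2r}K^{-1/2})$ and is absorbed by the first. □

THEOREM 2. *Under Assumption 1, $R(\mathbf F,\sigma)\asymp\sigma^{2r}$ if and only if Assumption 2 holds. In particular, when $R(\mathbf F,0,\sigma)\asymp\sigma^{2r}$, Assumption 2 is necessary and sufficient for (2) to give the optimal rate.*

PROOF. Under Assumption 2, choose $e^{cp}$ vertices of the cube at mutual Hamming distance at least $p/4$. The corresponding functions have distances of order $\sigma^r$. Lemma 1 gives $R(\mathbf F,\sigma)\gtrsim\sigma^{2r}$, and Lemma 4 gives the upper bound.

Conversely, suppose that $R(\mathbf F,\sigma)\ge a\sigma^{2r}$ for small $\sigma$. Fix $K$ so that the first term of (15) is at most $a\sigma^{2r}/2$. Constants may now depend on $K$. For every small $\sigma$ there are $A\in\mathcal A_K$ and a convex $\mathbf F_0$ of diameter at most $4\sigma^r$ with $H(\Pi_A\mathbf F_0,c\sigma^r)\ge cn$. Freiman's theorem places $A$ in a progression as required in (a).

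Fix $f_0\in\mathbf F_0$. Let $\mathcal X$ be the convex set of vectors $(\langle f-f_0,e_i\rangle/\sigma)_i$ with $f\in\mathbf F_0$, where $e_i$ runs through the real basis functions with frequencies in $A$. These vectors have at most $2Kn$ coordinates and length at most $4\sqrt n$, and $H(\mathcal X,c\sqrt n)\ge cn$.

Truncate each coordinate to $[-L,L]$. The discarded part of a vector has length at most $4\sqrt n$ and at most $16n/L^2$ nonzero coordinates. For a large constant $L$, counting supports shows that such vectors have entropy at most $cn/2$ at diameter $c\sqrt n/2$. The truncated set therefore has entropy at least $cn/2$ at that diameter.

A set $I$ of coordinates is called $t$-shattered if there are levels $y_i$ such that, for every $I'\subset I$, some vector has $x_i\ge y_i+t$ on $I'$ and $x_i\le y_i$ on $I\setminus I'$. Theorem 1 of Mendelson and Vershynin (2003) states that a class bounded by one has $t$-packing number at most $(2/t)^{Cv}$ in $L_2$ of any probability measure, where $0<t<1$ and $v$ is the largest size of a $ct$-shattered set. Apply it with the uniform measure on the coordinates. The truncated set then $c'$-shatters some $I$ with $|I|\ge c'n$, and so does $\mathcal X$.

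A convex set which meets every closed orthant with a given vertex contains that vertex, by induction on the dimension. The projection of $\mathcal X$ on $I$ thus contains $\prod_{i\in I}[y_i,y_i+c']$. This gives (b) and (c). □

**4. Optimal rates without rectangular structure.** We now return to the examples.

EXAMPLE 1 (Continued). When the energy is smaller than its maximum by a power, (3) gives the exact order.

THEOREM 3. *Let $\mathbf F=\mathbf F(\Lambda,\beta)$, where $|\Lambda(T)|\asymp T^\delta$ and $\mathcal E(\Lambda(T))\lesssim|\Lambda(T)|^{3-\gamma}$ for some $0<\gamma\le1$. Then*

$$R(\mathbf F,0,\sigma)\asymp R_{\rm lin}(\mathbf F,\sigma)\asymp\sigma^{2r},\qquad R(\mathbf F,\sigma)\asymp\sigma^{2r}(\log1/\sigma)^{r-1}.$$

PROOF. For the lower bounds, apply Lemma 2 to the functions $e(\nu\cdot x)$, taking one $\nu$ from each pair $\pm\nu$ in $\Lambda(T)\setminus\{0\}$. Condition (b) follows from periodicity and the gradient bound $O(T^{\delta+1})$. The first two upper bounds come from the kernel in Section 2.

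Let $T^\delta=n^{1+\gamma/6}$ and $K\le n^{\gamma/8}$. For $A\in\mathcal A_K$,

$$|A\cap\Lambda(T)|^4\le\mathcal E(\Lambda(T))\,|A+A|\lesssim n^{3-\gamma/2}K^2n\le n^{4-\gamma/4}.$$

Estimate the coefficients in $\Lambda(T)$ by their observed values and the others by zero. By (4),

$$R_A(\mathbf F,\sigma)\lesssim\sigma^2n^{1-\gamma/16}+T^{-2\beta}\lesssim\sigma^{2r}n^{-a},\qquad a=\min\{\gamma/16,\ \beta\gamma/(3\delta)\}.$$

Now take $K=n^{a/2}$ in Theorem 1. □

For instance, let $d=1$ and $\Lambda=\{\pm j^2:j\ge1\}$. Then $\delta=1/2$, and the divisor bound gives $\mathcal E(\Lambda(T))\le|\Lambda(T)|^{2+o(1)}$. As $\beta$ varies, $r$ takes every value in $(0,1)$, so the power of $\log K$ in (3) cannot be improved for any $r$. For $\beta=1$ the integrated risk has order $\sigma^{8/5}(\log1/\sigma)^{-1/5}$.

By contrast, let $\Lambda$ consist of the integers in the intervals $\pm[4^j-2^j,4^j+2^j]$. Again $\delta=1/2$. Now the $2^j$ equally spaced translates of the Fejér kernel of degree $2^j-1$, multiplied by $\cos(2\pi4^jx)$ and suitably scaled, span a rectangle in the class. For $\beta=1$ Lemma 1 gives the order $\sigma^{8/5}$. Thus the global rate depends on the arithmetic of the frequencies as well as on their number.

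EXAMPLE 2 (Continued). For these renormalizable classes exactly two behaviors occur.

THEOREM 4. *For the class of Example 2 and every interior point $x$ of $Q$, $R(\mathbf F,x,\sigma)\asymp R_{\rm lin}(\mathbf F,\sigma)\asymp\sigma^{2r}$, and*

$$R(\mathbf F,\sigma)\asymp\begin{cases}\sigma^{2r},&\text{if }V\text{ contains a linear subspace of dimension }\delta,\\ \sigma^{2r}(\log1/\sigma)^{r-1},&\text{otherwise.}\end{cases}$$

PROOF. Let $\pi_f$ be the Taylor polynomial of $f$ of degree $k$ at the origin, and put $g=f-\pi_f$. Then $g$ has spectrum in $V$, and its derivatives of order at most $k$ are $O((1+|x|)^\beta)$ uniformly over $\mathbf F$.

*Step 1: upper bounds of order $\sigma^{2r}$.* Let $I$ be the ideal of polynomials vanishing on $V$. It is homogeneous, and its quotient ring has dimension $\delta$ [Bochnak, Coste and Roy (1998), Section 2.8]. The distributions $\hat f$ are supported in $V$ and have order less than a fixed integer $N$. They are therefore annihilated by $I^N$ [Hörmander (1983), Theorem 2.3.3].

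Let $\mathcal P_T$ be the space of polynomials of degree at most $C_2T$ which are annihilated by $P(D)$ for all homogeneous $P\in I^N$. It is translation invariant. It is also dual to the part of $\mathbb R[\xi]/I^N$ of degree at most $C_2T$, so the Hilbert polynomial gives $\dim\mathcal P_T\lesssim T^\delta$.

The function $\eta_T*g$ is entire and is $O(e^{CT})$ on the complex polydisc of radius two. By Cauchy's estimates along complex lines, for large $C_2$ the Taylor polynomial $h$ of $\eta_T*f=\pi_f+\eta_T*g$ of degree $\lfloor C_2T\rfloor$ has error $O(e^{-T})$ on $Q$. By homogeneity $h\in\mathcal P_T$. In view of (4), projection on $\mathcal P_T$ has risk $O(\sigma^2T^\delta+T^{-2\beta})$. Hence $R_{\rm lin}(\mathbf F,\sigma)\lesssim\sigma^{2r}$.

For the pointwise bound, choose $t$ so that $Q_0=x+[-2t,2t]^d$ lies in the interior of $Q$. The sum of squares of an orthonormal basis of $\mathcal P_T$ in $L_2([-t,t]^d)$ is $O(T^\delta)$ at some point of that cube. Translating this point to $x$ gives

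$$|h(x)|\lesssim T^{\delta/2}\|h\|_{L_2(Q_0)},\qquad h\in\mathcal P_T .$$

If $f\in\mathbf F$ and $\|f\|\le\sigma\le1$, then $\pi_f$ has bounded coefficients. The rapid decay of $\eta$ then gives $\|\eta_T*f\|_{L_2(Q_0)}\lesssim\sigma+T^{-\beta-\delta}$, and so $|f(x)|\lesssim T^{\delta/2}\sigma+T^{-\beta}$. The modulus of continuity at $x$ is thus $O(\sigma^r)$. The Hahn–Banach argument of Lemma 4 supplies a linear estimator of $f(x)$ with risk $O(\sigma^{2r})$.

*Step 2: lower bounds.* After a permutation of the coordinates, $V$ contains a real analytic graph $\xi(s)=(s,\phi(s))$ over an open cube $U\subset\mathbb R^\delta$ on which $s_1\ne0$. Let $U'$ be a closed cube inside $U$. Let $b$ be a smooth probability density supported in $\{|s|\le t\}$, with $t$ small. For $\nu\in\mathbb Z^\delta\cap TU'$ put

$$v_\nu(x)=\int b(s)\,e\Big(T\xi\Big(\frac{\nu+s}T\Big)\cdot x\Big)\,ds .$$

These functions solve the equations because $V$ is a cone. We verify conditions (a) and (b) of Lemma 2.

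Work on any unit cube in $[-1,1]^d$ and use Parseval's identity in the first $\delta$ variables. At $s=0$ the real part of $\sum\theta_\nu e(T\xi((\nu+s)/T)\cdot x)$ has norm $|\theta|/\sqrt2$, since no two indices sum to zero. For $|s|\le t$ the sum changes in norm by $O(t|\theta|)$. Hence (a) holds for small fixed $t$.

Let $L$ be the span of the differences $\xi(s)-\xi(s')$. The modulus $|\sum\theta_\nu v_\nu(x)|$ depends only on the projection of $x$ on $L$. A connected analytic manifold is of finite type in its affine hull. By Stein (1993, Chapter VIII, Section 3.2), there is therefore $a>0$ such that

$$\Big|\int\psi(s)e(\xi(s)\cdot y)\,ds\Big|\le C_\psi|y|^{-a},\qquad y\in L,$$

for all smooth $\psi$ supported in a fixed compact subset of $U$. By the uniform boundedness principle, $C_\psi$ is controlled by finitely many derivatives of $\psi$. Thus $|v_\nu(x)|\le T^C|x|^{-a}$ on $L$, and $\sum|v_\nu|\le1$ on $L$ outside a ball of radius $T^{C'}$. Inside the ball, the gradient bound $O(T^{\delta+1})$ provides the set required in (b).

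Lemma 2 now gives three of the lower bounds. If $V$ contains a subspace of dimension $\delta$, then $\mathbf F$ contains every member of $\Sigma(\beta)$ which depends only on the projection of $x$ on that subspace. The image of Lebesgue measure on $Q$ under this projection has a bounded density, which is bounded below on some cube. Place order $T^\delta$ disjoint bumps of width $1/T$ and height $cT^{-\beta}$ in that cube, with $T^{2\beta+\delta}=\sigma^{-2}$. Varying their signs and applying Lemma 1 gives $R(\mathbf F,\sigma)\gtrsim\sigma^{2r}$.

From now on assume that $V$ contains no such subspace.

*Step 3: the energy of the cone.* Put $V_0=V\cap[-2,2]^d$ and

$$\mathcal Z=\{(\xi_1,\xi_2,\xi_3)\in V_0^3:\xi_1+\xi_2-\xi_3\in V\}.$$

We claim that this semialgebraic set has dimension at most $3\delta-1$. Otherwise it contains a product $U_1\times U_2\times U_3$ of connected smooth manifolds of dimension $\delta$. Addition maps $U_1\times U_2$ into a translate of $V$ and so has rank at most $\delta$. Every tangent space of $U_1$ therefore equals every tangent space of $U_2$, and $U_1$ is open in an affine plane of dimension $\delta$. Being algebraic, $V$ contains this plane. Being a closed cone, it contains the parallel subspace, contrary to our assumption.

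A fixed semialgebraic set of dimension $j$ meets any ball of radius $s$ in a set covered by $O((s/s')^j)$ balls of radius $s'\le s$ [Yomdin and Comte (2004), Chapter 5]. Using the maximum norm, let

$$\Lambda=\{\nu\in\mathbb Z^d:\operatorname{dist}(\nu,V)\le3\}.$$

The covering bound and the graph of Step 2 give $|\Lambda(T)|\asymp T^\delta$. By the Łojasiewicz inequality [Bochnak, Coste and Roy (1998), Section 2.6], there is $0<a\le1$ such that on $V_0^3$

$$\operatorname{dist}\big((\xi_1,\xi_2,\xi_3),\mathcal Z\big)\lesssim\operatorname{dist}(\xi_1+\xi_2-\xi_3,V)^a .$$

Suppose that $\nu_1,\nu_2,\nu_3$ and $\nu_1+\nu_2-\nu_3$ lie in $\Lambda(T)$. Then $(\nu_1,\nu_2,\nu_3)/T$ is within $3/T$ of a point of $V_0^3$ at distance $O(T^{-a})$ from $\mathcal Z$. Cover $\mathcal Z$ at scale $T^{-a}$, and then cover the part of $V_0^3$ in each enlarged ball at scale $1/T$. This gives

$$\mathcal E(\Lambda(T))\lesssim T^{a(3\delta-1)}T^{3\delta(1-a)}=T^{3\delta-a}.$$

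Theorem 3 therefore bounds the risk over the convex set $\mathbf G=\{u\in\mathbf F(\Lambda,\beta):\|u\|_\infty\le1\}$. We convert this into an entropy bound. Put

$$h_0(\varepsilon)=\big(\varepsilon^2\log(e/\varepsilon)\big)^{-\delta/(2\beta)},$$

and note that $h_0(t\varepsilon)\le t^{-\delta/(2\beta)}h_0(\varepsilon)$ for $1\le t\le1/\varepsilon$. For small $\varepsilon$, apply Lemma 1 at the noise level $s$ defined by $s^{2r}(\log1/s)^{r-1}=c\varepsilon^2$, with $c$ small. It shows that every subset of $\mathbf G$ of diameter $2\varepsilon$ has entropy $O(\varepsilon^2/s^2)=O(h_0(\varepsilon))$ at diameter $\varepsilon$. Since $\mathbf G$ is totally bounded, summing over dyadic scales yields

$$H(\mathbf G,2\varepsilon)\lesssim h_0(\varepsilon)\ \text{ for }\varepsilon<1,\qquad H(\mathbf G,2\varepsilon)=0\ \text{ for }\varepsilon\ge1. \tag{20}$$

*Step 4: periodization.* Take a smooth $\chi$ which equals one on $Q$ and is supported in $(-1,2)^d$. Split $\hat\chi$ by a smooth partition of unity formed from integer translates. This writes $\chi(x)=\sum_{j\in\mathbb Z^d}e(j\cdot x)\chi_j(x)$, where $\chi_j$ has spectrum in $[-1,1]^d$ and each Schwartz seminorm of $\chi_j$ decays faster than any power of $|j|$. On $Q$,

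$$g(x)=\sum_je(j\cdot x)u_j(x),\qquad u_j(x)=\sum_{z\in\mathbb Z^d}(\chi_jg)(x+3z).$$

By Poisson summation, $u_j(3\cdot)$ has spectrum in $\Lambda$. For any fixed $m$, its real and imaginary parts lie in $C_m(1+|j|)^{-m-d-1}\mathbf G$.

Cover the $j$th terms at diameter proportional to $\varepsilon(1+|j|)^{-d-1}$. If $m\delta>2\beta d$, then (20) gives

$$H(\{f-\pi_f:f\in\mathbf F\},C\varepsilon)\lesssim h_0(\varepsilon)\sum_j(1+|j|)^{-m\delta/(2\beta)}\lesssim h_0(\varepsilon).$$

The polynomials $\pi_f$ lie in a space of fixed dimension and add $O(1)$ to the local entropy in Lemma 3. Thus $R(\mathbf F,\sigma)\lesssim\varepsilon^2+\sigma^2h_0(\varepsilon)$. The choice $\varepsilon^2=\sigma^{2r}(\log1/\sigma)^{r-1}$ completes the proof. □

For the wave equation in $\delta$ space dimensions, $V$ is the light cone, which contains a subspace of dimension $\delta$ only when $\delta=1$. Lipschitz waves on a line therefore have integrated risk of order $\sigma^{4/3}$, the rate in Low's Lipschitz example. In the plane the order is $\sigma(\log1/\sigma)^{-1/2}$, and in space it is $\sigma^{4/5}(\log1/\sigma)^{-3/5}$. No affine estimator attains either of the last two rates.

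REMARK. The multivariate form of the two examples in Low (1993) is $\{f:D^kf\in\mathcal K\text{ a.e. on }\mathbb R^d\}$, where $\mathcal K$ is a compact convex set of symmetric tensors. Subtract a polynomial whose $k$th derivative lies in the relative interior of $\mathcal K$. The resulting class lies between two multiples of the class in Example 2 with $\beta=k$, the equations stating that $D^kf$ belongs to the span of $\mathcal K-\mathcal K$. Theorem 4 thus gives the optimal rate for every such $\mathcal K$ with $V\ne\{0\}$.
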